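\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\sign}{sign}

\title{On the Contraction of the EM Algorithm for a Mixture of Two Laplacians: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Expectation-Maximization (EM) algorithm is a standard tool for fitting mixture models, but its global convergence is known for only a few of them. Barazandeh and Razaviyayn proved that, for an equally weighted mixture of two Laplacian distributions on the line, the population EM iteration contracts toward the true parameter with an explicit factor. We give a shorter proof of their theorem, with the same factor and the same strict inequality. It rests on two observations. The EM mapping is an average of increasing concave functions, and its value to the left of the true parameter can be read off from the fact that Laplacian densities have proportional tails. The proof does not differentiate the mapping, and the only integrals it evaluates are the mass and the mean of a Laplacian density.
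\end{abstract}

\section{Introduction}
Mixture models describe data that come from several unobserved groups, and they are commonly fitted with the EM algorithm \cite{dempster}. Since the likelihood is not concave, the outcome can depend on the starting point. Geometric convergence holds near the true parameter under suitable conditions \cite{balakrishnan}. For two equally weighted Gaussians it holds from almost every starting point \cite{xu,daskalakis}, whereas three Gaussians can already produce bad local maxima \cite{jin}.

Barazandeh and Razaviyayn \cite[Theorem~1]{br} obtained a global contraction theorem for two Laplacian components. Their proof studies the mapping $M(\lambda,\mu)$ that updates an estimate $\lambda$ when the true parameter is $\mu$. It computes $\partial M/\partial\lambda$ by piecewise integration in two regimes, obtains $\partial M/\partial\mu$ from a third integral evaluation, and applies the mean value theorem in each variable. The only other proof of convergence that we know for this iteration is due to Qian, Zhang and Chen \cite{qian}, who extend the sensitivity analysis of \cite{daskalakis} to log-concave mixtures. Their theorem is much more general, but its contraction factor in the Laplacian case is strictly larger than that of \cite{br} (see Remark~2).

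In this work, we prove the theorem of \cite{br} without either partial derivative and without the three integral evaluations. The ratio of successive errors is the slope of a chord of $M(\cdot,\mu)$. We find this slope exactly for $\lambda<\mu$ by a proportionality argument, and concavity then settles $\lambda>\mu$ with no further computation.

Several ingredients come from earlier work. The idea of comparing $M(\lambda,\mu)$ with $M(\lambda,\lambda)=\lambda$ is due to Daskalakis, Tzamos and Zampetakis \cite{daskalakis}, and is also used in \cite{br,qian}. The $\tanh$ form of the update appears in \cite{daskalakis,qian}. Monotonicity and concavity of the Gaussian EM mapping are used by Wu and Zhou \cite[Lemma~3]{wu}. For the Laplacian mapping, monotonicity is \cite[Lemma~1]{br}, and a longer formula equivalent to our Lemma~\ref{lem:left} is stated, with its integration omitted, in the proof of \cite[Lemma~2]{br}. Our contribution is to derive that formula from proportional tails, and to show that it and concavity give the whole theorem. No result from these papers is assumed below.

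\section{Problem Formulation}
Let $L(x;\mu)=\frac12e^{-|x-\mu|}$ be the Laplacian density with mean $\mu$ and unit scale, and let
\[
p_\mu(x)=\tfrac12L(x;\mu)+\tfrac12L(x;-\mu).
\]
An equally weighted mixture of two Laplacians with a common scale takes this form after centering and rescaling. The data follow $p_{\mu^*}$ for an unknown $\mu^*>0$, and we work at the population level, where expectations are exact.

Given an estimate $\lambda$, the posterior probability that $x$ belongs to the component centered at $\lambda$ is $w_\lambda(x)=\frac12L(x;\lambda)/p_\lambda(x)$. The iteration of \cite{br} is
\begin{equation}\label{eq:em}
\lambda^{t+1}=M(\lambda^t,\mu^*),\quad
M(\lambda,\mu)\triangleq
\frac{\E_{x\sim p_\mu}[x\,w_\lambda(x)]}{\E_{x\sim p_\mu}[w_\lambda(x)]}.
\end{equation}
We follow \cite{br} in calling it EM. Its M-step takes a weighted mean rather than maximizing the weighted Laplacian log-likelihood, and for this reason \cite{qian} calls it Least Squares EM.

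\section{EM for two Laplacian components}
When $\mu=\lambda$, the density $p_\lambda$ cancels in both expectations in \eqref{eq:em}, leaving the mean of $L(\cdot;\lambda)$. Thus
\begin{equation}\label{eq:fixed}
M(\lambda,\lambda)=\lambda.
\end{equation}
For $\lambda>0$, write $w_\lambda=(1+T_\lambda)/2$, where
\begin{align*}
T_\lambda(x)&=\tanh\frac{|x+\lambda|-|x-\lambda|}{2}\\
&=\sign(x)\min\{\tanh|x|,\tanh\lambda\}.
\end{align*}
Since $T_\lambda$ is odd and $p_\mu$ is even, the denominator in \eqref{eq:em} is $\frac12$ and the numerator is $\frac12\E_{x\sim p_\mu}[xT_\lambda(x)]$. The even function $xT_\lambda(x)$ has the same mean under both components, so
\begin{equation}\label{eq:sym}
M(\lambda,\mu)=\E_{x\sim L(\cdot;\mu)}\big[xT_\lambda(x)\big].
\end{equation}
We need two properties of this mapping.

\begin{lemma}\label{lem:shape}
The function $M(\cdot,\mu)$ is strictly increasing and strictly concave on $(0,\infty)$.
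\end{lemma}
\begin{proof}
For each $x$, the integrand $|x|\min\{\tanh|x|,\tanh\lambda\}$ in \eqref{eq:sym} is nondecreasing and concave in $\lambda>0$. On any interval $(0,c)$, both properties are strict when $|x|\ge c$, an event of positive probability. Taking expectations proves the claim.
\end{proof}

\begin{lemma}\label{lem:left}
If $0<\lambda\le\mu$, then
\[
M(\lambda,\mu)-\mu\tanh\lambda=e^{\lambda-\mu}\,\lambda\,(1-\tanh\lambda).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:sym}, the left side equals
\[
\int x\,\big(T_\lambda(x)-\tanh\lambda\big)\,L(x;\mu)\diff x .
\]
The integrand vanishes for $x\ge\lambda$, and for $x<\lambda$ we have $L(x;\mu)=e^{\lambda-\mu}L(x;\lambda)$. Hence the left side is $e^{\lambda-\mu}$ times its value at $\mu=\lambda$. By \eqref{eq:fixed}, that value is $\lambda-\lambda\tanh\lambda$.
\end{proof}

\begin{theorem}[Barazandeh and Razaviyayn]\label{thm:main}
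Let $\lambda^0,\mu^*>0$ with $\lambda^0\ne\mu^*$, and put
\[
\kappa_1=\frac{(1+\mu^*)e^{-\mu^*}}{\cosh\mu^*},\qquad
\kappa_2=\frac{(1+\lambda^0)e^{-\lambda^0}}{\cosh\lambda^0}.
\]
Then the iterates \eqref{eq:em} satisfy, for every $t\ge0$,
\[
0<\frac{\lambda^{t+1}-\mu^*}{\lambda^t-\mu^*}<\kappa\triangleq\max\{\kappa_1,\kappa_2\}<1 .
\]
\end{theorem}

In particular, $|\lambda^t-\mu^*|\le\kappa^t|\lambda^0-\mu^*|$. In the excluded case $\lambda^0=\mu^*$, the iterates stay at $\mu^*$ by \eqref{eq:fixed}.

\begin{proof}
We have $\kappa_1=k(\mu^*)$ and $\kappa_2=k(\lambda^0)$, where
\[
k(s)\triangleq(1+s)(1-\tanh s)=\frac{2+2s}{1+e^{2s}},
\]
and $k(s)<1$ for $s>0$ because $e^{2s}>1+2s$. The ratio in the theorem is $R(\lambda^t)$, where
\[
R(\lambda)\triangleq\frac{M(\lambda,\mu^*)-\mu^*}{\lambda-\mu^*}.
\]
By \eqref{eq:fixed}, this is the slope of the chord of $M(\cdot,\mu^*)$ between $\lambda$ and $\mu^*$. By Lemma~\ref{lem:shape}, $R$ is therefore positive and strictly decreasing on the whole set $(0,\infty)\setminus\{\mu^*\}$.

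For $0<s<\mu^*$, Lemma~\ref{lem:left} and the inequality $1-e^{-u}<u$ for $u>0$ give
\begin{equation}\label{eq:below}
R(s)=(1-\tanh s)\Big(1+s\,\frac{1-e^{-(\mu^*-s)}}{\mu^*-s}\Big)<k(s).
\end{equation}
For $\lambda>\mu^*$, the strict decrease of $R$ then gives
\begin{equation}\label{eq:above}
R(\lambda)<\lim_{s\uparrow\mu^*}R(s)=k(\mu^*).
\end{equation}
Thus $0<R<1$, so each iterate lies strictly between its predecessor and $\mu^*$. If $\lambda^0>\mu^*$, then $\lambda^t>\mu^*$, and $R(\lambda^t)<\kappa_1$ by \eqref{eq:above}. If $\lambda^0<\mu^*$, then $\lambda^0\le\lambda^t<\mu^*$, and $R(\lambda^t)\le R(\lambda^0)<\kappa_2$ by \eqref{eq:below}.
\end{proof}

The following remarks are not needed for the theorem.

\smallskip
\noindent\textbf{Remark 1 (Initialization and exact rate):}
The mapping $M$ is odd in $\lambda$, so a negative starting point leads to $-\mu^*$, which describes the same mixture. Hence any random initialization with no atom at $0$ recovers $p_{\mu^*}$ almost surely.

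Moreover, the integrand in \eqref{eq:sym} is $|x|$-Lipschitz in $\lambda$, and it is differentiable at $\lambda=\mu^*$ unless $|x|=\mu^*$. By dominated convergence, $R$ has the same limit $\kappa_1$ on both sides of $\mu^*$. The error ratios therefore converge monotonically to $\kappa_1$, which is the exact asymptotic rate.

\smallskip
\noindent\textbf{Remark 2 (The log-concave bound):}
In our notation, the one-step factor in \cite[Theorem~4.1]{qian} is $\E_{x\sim L(\cdot;z)}[1-T_z(x)]$ with $z=\min\{\lambda,\mu^*\}$. Since
\[
\big(1-T_z(x)\big)L(x;z)=\frac{e^{-\max\{|x|,z\}}}{2\cosh(\min\{|x|,z\})},
\]
this factor equals
\[
e^{-z}\Big(\int_0^z\frac{\diff y}{\cosh y}+\frac1{\cosh z}\Big)
>\frac{(z+1)e^{-z}}{\cosh z}=k(z).
\]
So specializing that theorem does not give the constants of Theorem~\ref{thm:main}.

\smallskip
\noindent\textbf{Remark 3 (The likelihood):}
It is also asserted in \cite{br} that $\ell(\lambda)=\E_{x\sim p_{\mu^*}}[\log p_\lambda(x)]$ has no spurious local maxima. Because \eqref{eq:em} uses a least squares M-step, we check this separately. For $\lambda>0$,
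\[
p_\lambda(x)=\tfrac12e^{-\max\{|x|,\lambda\}}\cosh(\min\{|x|,\lambda\}).
\]
Thus $\log p_\lambda(x)$ is $1$-Lipschitz in $\lambda$, with derivative $-1$ for $|x|<\lambda$ and $\tanh\lambda$ for $|x|>\lambda$. Under $p_{\mu^*}$, the event $|x|<\lambda$ has probability $e^{-\mu^*}\sinh\lambda$ if $\lambda\le\mu^*$, and $1-e^{-\lambda}\cosh\mu^*$ otherwise. It follows that
\[
\ell'(\lambda)=
\begin{cases}
(1-e^{\lambda-\mu^*})\tanh\lambda>0,&0<\lambda<\mu^*,\\[2pt]
\cosh\mu^*/\cosh\lambda-1<0,&\lambda>\mu^*.
\end{cases}
\]
As $\ell$ is even and continuous, its only local maxima are the global ones, $\pm\mu^*$.

\section{Conclusion}
We have reproved the contraction theorem of \cite{br} for two equally weighted Laplacian components, with its original constants. Proportional tails give the error ratio exactly to the left of the true parameter. Concavity makes this ratio decreasing, so the same formula also bounds it to the right and along the whole trajectory.

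\begin{thebibliography}{9}
\small

\bibitem{dempster}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin, ``Maximum likelihood from incomplete data via the EM algorithm,'' \emph{J. Roy. Statist. Soc. Ser.~B}, vol.~39, no.~1, pp.~1--38, 1977.

\bibitem{balakrishnan}
S.~Balakrishnan, M.~J. Wainwright, and B.~Yu, ``Statistical guarantees for the EM algorithm: From population to sample-based analysis,'' \emph{Ann. Statist.}, vol.~45, no.~1, pp.~77--120, 2017.

\bibitem{xu}
J.~Xu, D.~Hsu, and A.~Maleki, ``Global analysis of expectation maximization for mixtures of two Gaussians,'' in \emph{Advances in Neural Information Processing Systems}, 2016. arXiv:1608.07630.

\bibitem{daskalakis}
C.~Daskalakis, C.~Tzamos, and M.~Zampetakis, ``Ten steps of EM suffice for mixtures of two Gaussians,'' in \emph{Conference on Learning Theory}, 2017. arXiv:1609.00368.

\bibitem{jin}
C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J. Wainwright, and M.~I. Jordan, ``Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

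\bibitem{br}
B.~Barazandeh and M.~Razaviyayn, ``On the behavior of the expectation-maximization algorithm for mixture models,'' in \emph{IEEE Global Conference on Signal and Information Processing}, 2018. arXiv:1809.08705.

\bibitem{qian}
W.~Qian, Y.~Zhang, and Y.~Chen, ``Global convergence of least squares EM for demixing two log-concave densities,'' in \emph{Advances in Neural Information Processing Systems}, 2019. Numbering as in arXiv:1906.06776.

\bibitem{wu}
Y.~Wu and H.~H. Zhou, ``Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations,'' \emph{Math. Stat. Learn.}, vol.~4, no.~3/4, pp.~143--220, 2021. Numbering as in arXiv:1908.10935.

\end{thebibliography}
\end{document}
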